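# Counting Terms Without Learning Them: Upper and Lower Bounds for Testing DNF Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a tester for $s$-term monotone DNF formulas that makes $O(s^{0.22}/\epsilon^6)$ queries, for any number of variables. The input function is arbitrary, and there is no slack in the number of terms. The best published bound is $\widetilde O(s/\epsilon)$. It comes from implicit learning, which cannot go below linear in $s$.

Our tester counts the terms instead of learning them. It extracts single terms with polylogarithmically many queries and estimates how often they recur under biased distributions. An entropy inequality for the deletion of ones transfers its findings to the uniform distribution.

For DNFs with negations we prove a polynomial lower bound that survives a polynomial gap in size. For every $\gamma<1/7$, it takes $s^{\Omega(1)}$ queries to distinguish $s$-term DNFs from functions at constant distance from every *circuit* of size $s^{1+\gamma}$. The proof constructs DNFs that look truly random on a constant fraction of a cube with polynomially more points than the DNF has terms.

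**Keywords:** property testing, DNF formulas, approximate counting, implicit learning

## 1 Introduction

We are given oracle access to $f:\{0,1\}^n\to\{0,1\}$. We must decide whether $f$ is a DNF with at most $s$ terms, or differs from every such formula on at least an $\epsilon$ fraction of the inputs. We consider both monotone and general DNFs, and seek query bounds that do not involve $n$.

Parnas, Ron and Samorodnitsky [PRS02] solved the monotone problem with $\widetilde O(s^2/\epsilon)$ queries. Diakonikolas et al. [DLM+07] handled general DNFs by *implicit learning*, which reconstructs the formula up to the names of its variables. The sample extractors of Chakraborty, García-Soriano and Matsliah [CGM11] reduced the cost to $\widetilde O(s/\epsilon^2)$ for both classes, so the generic method overtook the specialized tester. Bshouty [Bsh20] improved this to $\widetilde O(s/\epsilon)$, which is still the bound quoted in [BH26, CPPS26].

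Learning must stop here, because even an approximate description of a monotone DNF can take $\Omega(s)$ bits. Yet the lower bounds of [CGM11, BBM12] for DNFs are only $\Omega(\log s)$.[^1] This leaves open whether a tester has to learn the formula at all.

[^1]: The bounds of [Bsh20] are described there as almost optimal, with reference to Sağlam's $\Omega(k\log k)$ bound for $k$-parities [Sağ18]. A $k$-parity needs $2^{k-1}$ terms, so for DNFs this route gives only a polylogarithmic bound in $s$.

There is a natural way to avoid learning. Order the minterms of a monotone $f$, and assign each satisfying input to the first minterm it satisfies. If $p(t)$ is the probability that a random input is assigned to $t$, then the average of $1/p(t)$ counts the minterms. To estimate $p(t)$, we can draw inputs satisfying $t$ and see how often they are assigned to $t$.

The trouble is that this event may be very rare. For the majority function its probability is already about $s^{-1/2}$. When $f$ is not promised to be monotone there is a further problem: each apparent term may contain a tiny fraction of zeros of $f$, while the terms together cover all the zeros.

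We overcome these problems with two ideas. The first is to count under a distribution biased towards zero. Deleting ones outside $t$ cannot create an earlier minterm, so $t$ is assigned a much larger share of the inputs that satisfy it. The second is to check monotonicity between nearby biases. If the apparent terms cover many zeros, then either those zeros become easy to find at a lower bias, or they turn into ones often enough for us to notice.

With negations, we show that no polylogarithmic tester exists, even if it is allowed a polynomial gap in size. The polynomial lower bounds of [CGM11] for formulas and circuits come from generating limited independence within the class. DNFs cannot compute the long parities that such generators normally use. We show that they can nevertheless generate almost independent values on most of the cube.

**Organization.** Section 2 fixes notation and Section 3 states the results. Section 4 presents the tester, and Section 5 proves the lower bound. Two calculations are deferred to the Appendix.

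## 2 Notation

Logarithms are to base 2, and $\mathrm{KL}$ denotes relative entropy in bits. We identify $x\in\{0,1\}^n$ with its set of ones. A monotone *term* is a set $t\subseteq[n]$, and $x$ satisfies it if $t\subseteq x$.

The class $\mathsf{MDNF}_s$ consists of the disjunctions of at most $s$ monotone terms, and includes both constants. A *minterm* of a monotone function is a minimal satisfying set. A member of $\mathsf{MDNF}_s$ has at most $s$ minterms, all of which occur among its terms. A *down-set* is a family closed under taking subsets.

We write $\mu_q$ for the product distribution in which each bit is 1 with probability $q$, on whichever set of coordinates is under discussion. We write $\mu_q^t$ for $\mu_q$ conditioned on satisfying $t$. Distances between functions are measured under $\mu_{1/2}$.

A *$\theta$-thinning* of $x$ keeps each element of $x$ independently with probability $\theta$. Thinning takes $\mu_q$ to $\mu_{\theta q}$. Finally, put
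$$u(q)=\log\frac1{1-q},\qquad c=\max_{x\ge0}\ \frac{x}{1+x}\,u(2^{-1-x}).$$
Numerically $c\approx0.2185$. Appendix A verifies that $c<0.22$.

## 3 Results

### 3.1 Upper bounds

**Theorem 1.** *There is a randomized algorithm that, given $s\ge1$, $\epsilon\in(0,1)$ and oracle access to any $f:\{0,1\}^n\to\{0,1\}$,*

- *accepts with probability at least $9/10$ if $f\in\mathsf{MDNF}_s$;*
- *rejects with probability at least $9/10$ if $\mathrm{dist}(f,\mathsf{MDNF}_s)\ge\epsilon$;*
- *makes $s^{c}\,\epsilon^{-5-c}\,\mathrm{polylog}(s/\epsilon)=O(s^{0.22}/\epsilon^6)$ queries.*

By duality, the same holds for monotone CNFs with $s$ clauses.

| Tester for $\mathsf{MDNF}_s$ | Queries |
|---|---|
| [PRS02] | $\widetilde O(s^2/\epsilon)$ |
| [CGM11] | $\widetilde O(s/\epsilon^2)$ |
| [Bsh20] | $\widetilde O(s/\epsilon)$ |
| Theorem 1 | $O(s^{0.22}/\epsilon^6)$ |

Counting minterms is the same as counting the edges of a hypergraph with an independence oracle; see [DLM22] and its references. The bounds for that problem depend on $n$.

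### 3.2 Lower bounds

Circuits have fan-in two, and their size is the number of gates.

**Theorem 2.** *For every $\gamma\in(0,1/7)$ there are $\epsilon,c'>0$ such that the following holds for all large $s$ and all $n\ge2\log s$. At least $s^{c'}$ adaptive queries are needed to distinguish, with success probability $2/3$, between*

- *$s$-term DNFs, and*
- *functions that are $\epsilon$-far from every DNF with $s^{1+\gamma}$ terms and from every circuit of size $s^{1+\gamma}$.*

*The same conclusion holds for every $\epsilon<1/2$, with suitable $\gamma,c'>0$ depending on $\epsilon$.*

The bound therefore applies to every class lying between $s$-term DNFs and circuits of size $s^{1+\gamma}$. For comparison, a quasipolynomial gap in size allows decision trees to be tested with polylogarithmic dependence on $s$ [BLT22].

We do not claim that the exponents in either theorem are optimal. Theorem 2 uses negations, and it remains open whether $s^{o(1)}$ queries suffice for $\mathsf{MDNF}_s$.

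## 4 Proof of Theorem 1

### 4.1 Overview

Suppose $f$ is monotone and its minterms are ordered. The *cell* of a minterm $t$ is the down-set
$$D_t=\{y\subseteq[n]\setminus t:\ t\cup y\text{ satisfies no earlier minterm}\}.$$
Write $w=|t|$ and $\mu_{1/2}(D_t)=2^{-\Delta}$. Only terms with $w+\Delta$ at most about $\log s$ matter.

We count the terms of size $w$ at a bias $q$ for which $q^w\approx1/s$. At that bias the cell has measure at least $(1-q)^\Delta$. The worst ratio $\Delta/w$ makes this about $s^{-c}$, which is where the exponent comes from. Roughly $s^c$ samples then suffice to meet the terms that matter, and roughly $s^c$ trials suffice to see any one of them recur.

These two costs add rather than multiply. As in the self-adjusting coverage algorithm of Karp, Luby and Madras [KLM89], the estimator is the rescaled number of trials performed. If the trials become too numerous, we can reject.

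For arbitrary $f$, this yields about $s$ terms that cover nearly all its ones. The main part of the soundness proof, Lemma 4, shows that they cover few of its zeros.

### 4.2 Main lemmas and proof of Theorem 1

Fix the parameters
$$\alpha=\frac{\epsilon}{100},\qquad d=\Big\lceil\log\frac s\alpha\Big\rceil,\qquad M=2^{cd},\qquad L=\Big\lceil \frac M\alpha\Big\rceil,\qquad \eta=\frac1{(24d)^2}.$$
Let $\theta=2^{-1/d}$. The *levels* are the biases $q_j=\theta^j/2$ for $0\le j\le2d$. They decrease from $1/2$ to $1/8$.

**Definition 1.** A *term extractor* is a randomized map $\tau$ that sends $x$ either to $\bot$ or to a set $t\subseteq x$ with $1\le|t|\le d$. Different calls use independent coins.

The extractor is *canonical* for a monotone $g$ if, for some order of the minterms of $g$, the following holds. The value $\tau(x)$ is the first minterm contained in $x$ when that minterm exists and has size in $[d]$, and is $\bot$ otherwise.

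We cannot find the names of the variables in $t$ without a dependence on $n$. The following *operations* will be enough:

- draw a point from $\mu_q$, or from $\mu_q^t$ for an extracted term $t$, where $q\in[1/8,1/2]$;
- query $f$ at a drawn point or at a subset of one;
- apply $\tau$ to a drawn point, and learn either that the result is $\bot$ or its size;
- decide whether two extracted terms are equal.

**Lemma 1 (Construction of term extractors).** *Let $A$ be an algorithm that performs at most $Q$ operations on a pair $(f,\tau)$. There is an algorithm $A'$ that makes $Q\cdot\mathrm{poly}(d,\log Q)$ queries to $f$ and has the following properties.*

1. *For every $f$ there is a distribution over extractors $\tau$ such that the acceptance probabilities of $A'$ on $f$ and of $A$ on $(f,\tau)$ differ by at most $0.01$.*
2. *Suppose $A$ accepts $(g,\tau)$ with probability at least $p$ whenever $g\in\mathsf{MDNF}_s$ and $\tau$ is canonical for $g$. Then $A'$ accepts every $f\in\mathsf{MDNF}_s$ with probability at least $p-0.03$.*

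**Lemma 2 (Choice of level).** *Let $w\in[d]$ and $\Delta\ge0$ satisfy $w+\Delta\le d$. There is an index $j=j(w,\Delta)$ such that*

1. *$q_j^w\ge2^{-w-\Delta-1}$;*
2. *$(1-q_j)^\Delta\ge1/M$;*
3. *$q_i^w(1-q_i)^\Delta\ge2^{-w-\Delta}/(2M)$ for all $i\le j$.*

For a nonempty subset $Z$ of a cube, let $\mathrm{leak}_i(Z)$ be the probability that a $\theta$-thinning of $y$ falls outside $Z$, where $y$ is drawn from $\mu_{q_i}$ conditioned on $Z$.

**Lemma 3 (Growth under thinning).** *Let $\mu_{1/2}(Z)=2^{-\Delta}$, where $\Delta\le d$.*

1. *If $Z$ is a down-set, then $\mu_q(Z)\ge(1-q)^\Delta$ for all $q\in(0,1/2]$.*
2. *If $\mathrm{leak}_i(Z)\le\eta$ for all $i<j$, then $\mu_{q_j}(Z)\ge(1-q_j)^\Delta/4$.*

Call a term $t$ *clean* if $\Pr_{y\sim\mu^t_{q_j}}[f(y)=0]<1/(4M)$ at every level $q_j$. Define also
$$\mathrm{viol}(f)=\sum_{j<2d}\Pr[f(x)=0\text{ and }f(y)=1],$$
where in the $j$th summand $x\sim\mu_{q_j}$ and $y$ is a $\theta$-thinning of $x$.

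**Lemma 4 (Clean terms cover few zeros).** *Let $f$ be arbitrary, and let $F$ be a disjunction of at most $s$ clean terms with sizes in $[d]$. Then*
$$\Pr_{x\sim\mu_{1/2}}[F(x)=1,\ f(x)=0]\le\alpha+\frac{16M}{\eta}\,\mathrm{viol}(f).$$

We now describe the tester. For $w\in[d]$ put
$$b_w=q_{j(w,\,d-w)},\qquad N_w=\Big\lceil\frac{L}{\alpha^3s\,b_w^w}\Big\rceil.$$
The procedure $\mathsf{recur}(t)$ performs up to $L$ independent trials. Each trial draws $y\sim\mu^t_{b_{|t|}}$ and checks whether $\tau(y)=t$. The procedure stops at the first success, and *fails* if there is none.

**Algorithm 1.**

1. Query $\lceil5/\epsilon\rceil$ uniform points. If all the answers are 1, **accept**.
2. *(Coverage.)* Draw $\lceil\alpha^{-3}\rceil$ uniform points. For each such $x$ with $f(x)=1$, let $t=\tau(x)$. Mark $x$ if one of the following occurs:
   - $t=\bot$;
   - $\mathsf{recur}(t)$ fails;
   - for some level $q_j$, one of $4L$ fresh draws from $\mu^t_{q_j}$ is a zero of $f$.

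   If more than a $3\alpha$ fraction of the uniform points are marked, **reject**.
3. *(Counting.)* Set $X=0$. For each $w\in[d]$, repeat the following $N_w$ times.
   - Draw $y\sim\mu_{b_w}$ and let $t=\tau(y)$.
   - If $t$ is a term of size $w$, run $\mathsf{recur}(t)$ and add $G/(N_wb_w^w)$ to $X$, where $G$ is the number of trials made.
   - If $X>(1+\alpha)s$, **reject**.
4. *(Monotonicity.)* For each $j<2d$, draw $\lceil80L/\eta\rceil$ pairs $(x,y)$ as in the definition of $\mathrm{viol}(f)$. If some pair has $f(x)=0$ and $f(y)=1$, **reject**.
5. **Accept**.

*Proof (of Theorem 1).* We analyze Algorithm 1 for a fixed pair $(f,\tau)$, and then apply Lemma 1.

*The counter.* Let $r(t)$ be the success probability of one trial of $\mathsf{recur}(t)$. Let $a(t)=1-(1-r(t))^L$ be the success probability of the whole procedure. Since $\tau(y)=t$ implies $t\subseteq y$, a draw from $\mu_{b_w}$ yields a given term $t$ of size $w$ with probability $b_w^w\,r(t)$. Also,
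$$r(t)\,\mathbb E[G\mid t]=r(t)\sum_{i=0}^{L-1}(1-r(t))^i=a(t).$$
Hence, if Step 3 were run to the end, the final value of $X$ would have mean
$$T=\sum_t a(t).$$
It would be a sum of independent variables in $[0,\alpha^3s]$, so its variance would be at most $\alpha^3sT$. Stopping early does not change the decision. Chebyshev's inequality gives two facts.

- If $T\le s$, Step 3 rejects with probability at most $\alpha$.
- If $T>(1+3\alpha)s$, then $T-(1+\alpha)s\ge\alpha T$, so Step 3 rejects with probability at least $1-\alpha$.

Let $\phi$ be the probability that a uniform point is marked in Step 2. Again by Chebyshev's inequality, the marked fraction is within $\alpha$ of $\phi$ except with probability at most $\alpha$.

*Completeness.* Let $f\in\mathsf{MDNF}_s$ and let $\tau$ be canonical. If $f\equiv1$, Step 1 accepts. Otherwise all minterms are nonempty.

The minterms with $2^{-|t|}\mu_{1/2}(D_t)<2^{-d}$ are assigned at most an $s2^{-d}\le\alpha$ fraction of the inputs. Any other minterm has size $w\le d$ and satisfies $\mu_{1/2}(D_t)\ge2^{-(d-w)}$. For such a minterm, Lemmas 3(1) and 2(2) give
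$$r(t)=\mu_{b_w}(D_t)\ge(1-b_w)^{d-w}\ge1/M.$$
So $\mathsf{recur}(t)$ fails with probability at most $e^{-1/\alpha}\le\alpha$. No zero of $f$ satisfies a minterm, and therefore $\phi\le2\alpha$.

Only minterms have $a(t)>0$, so $T\le s$. Step 4 never rejects. Thus the algorithm accepts with probability at least $1-2\alpha\ge0.98$.

*Soundness.* Let $f$ be $\epsilon$-far from $\mathsf{MDNF}_s$ and let $\tau$ be any extractor. Since $f$ is $\epsilon$-far from the constant 1, Step 1 accepts with probability at most $e^{-5}<0.01$. Consider the conditions
$$\phi\le4\alpha,\qquad T\le(1+3\alpha)s,\qquad \mathrm{viol}(f)\le\frac{\eta\alpha}{16M}.\tag{1}$$
If one of them fails, then Step 2, 3 or 4, respectively, rejects with probability at least $0.99$ when reached. It remains to show that they cannot all hold.

Assume they do, and let $p(t)=\Pr_{x\sim\mu_{1/2}}[f(x)=1,\ \tau(x)=t]$. A term that is not clean survives the search for zeros with probability at most $(1-1/(4M))^{4L}\le\alpha$. Consequently,
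$$\sum_{t\text{ clean}}p(t)a(t)\ \ge\ \Pr[f=1]-\phi-\alpha\ \ge\ \Pr[f=1]-5\alpha.$$
The weights $a(t)/(1+3\alpha)$ lie in $[0,1]$ and sum to at most $s$. Take the $s$ clean terms with the largest values of $p(t)$, or all those with $p(t)>0$ if there are fewer. Their total $p$-value is at least
$$\frac1{1+3\alpha}\sum_{t\text{ clean}}p(t)a(t)\ \ge\ \Pr[f=1]-8\alpha.$$

Let $F$ be their disjunction. Since $\tau(x)\subseteq x$, we have $\Pr[f=1,F=0]\le8\alpha$. By Lemma 4 and (1), $\Pr[f=0,F=1]\le2\alpha$. Hence $\mathrm{dist}(f,F)\le10\alpha<\epsilon$, a contradiction. So the algorithm rejects with probability at least $0.98$.

*Number of queries.* Steps 1, 2 and 4 use $O(dL/\alpha^3+d^3L)$ operations. Lemma 2(1) gives $b_w^w\ge2^{-d-1}\ge\alpha/(4s)$, so $N_w\le1+4L/\alpha^4$.

It remains to count the trials in Step 3. Each $w$ with $N_w=1$ accounts for at most $L$ trials. If $N_w\ge2$, then $N_wb_w^w\le2L/(\alpha^3s)$, so every trial contributes at least $\alpha^3s/(2L)$ to $X$. There are at most $4L/\alpha^3+L$ such trials before the algorithm stops.

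Altogether $Q=O(d^3M/\alpha^5)$, and $M\le(2s/\alpha)^c$. Lemma 1 now gives all three assertions. ∎

### 4.3 Levels and thinning

*Proof (of Lemma 2).* Let $x=\Delta/w$ and $q^*=2^{-1-x}$, so that $(q^*)^w=2^{-w-\Delta}$.

If $q^*\ge1/8$, take the largest level $q_j\le q^*$. Then $q_j\ge\theta q^*$ and $\theta^w\ge1/2$, which gives item 1. Item 2 follows from
$$\Delta\,u(q_j)\le\Delta\,u(q^*)=(w+\Delta)\,\frac{x}{1+x}\,u(2^{-1-x})\le cd.$$
If $q^*<1/8$, take $q_j=1/8$. Item 1 is immediate, and item 2 holds because $u(1/8)<0.2<c$.

For item 3, note that $w\log q+\Delta\log(1-q)$ is concave in $q$. The required bound holds at $q=1/2$, and it holds at $q=q_j$ by items 1 and 2. It therefore holds in between. ∎

Lemma 3 rests on a strong data-processing inequality, in the sense of Ahlswede and Gács [AG76], for the channel that deletes ones. Its consequence for down-sets is classical (see [Gri99, Chapter 2]). We need the entropy form because it tolerates leaks.

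**Lemma 5.** *Let $0<q'\le q<1$. Let $\nu$ be a distribution on a cube, and let $\nu'$ be its $(q'/q)$-thinning. Then*
$$\frac{\mathrm{KL}(\nu'\,\|\,\mu_{q'})}{u(q')}\le\frac{\mathrm{KL}(\nu\,\|\,\mu_q)}{u(q)}.$$

See Appendix B for the proof.

*Proof (of Lemma 3).* For item 1, let $\nu$ be uniform on $Z$, so that $\mathrm{KL}(\nu\|\mu_{1/2})=\Delta$. Its $2q$-thinning $\nu'$ is supported on $Z$. Since $u(1/2)=1$, Lemma 5 gives
$$\log\frac1{\mu_q(Z)}\le\mathrm{KL}(\nu'\|\mu_q)\le\Delta\,u(q).$$

For item 2, put $\psi_i=\log(1/\mu_{q_i}(Z))/u(q_i)$, so that $\psi_0=\Delta$. Fix $i<j$. Let $\nu$ be $\mu_{q_i}$ conditioned on $Z$, and let $\nu'$ be its $\theta$-thinning. Then $\nu'(Z)\ge1-\eta$.

Relative entropy does not increase if we record only membership in $Z$. Moreover, the binary entropy of a number in $[0,\eta]$ is at most $2\sqrt\eta$. Together with Lemma 5, this gives
$$(1-\eta)\log\frac1{\mu_{q_{i+1}}(Z)}-2\sqrt\eta\ \le\ \mathrm{KL}(\nu'\|\mu_{q_{i+1}})\ \le\ u(q_{i+1})\,\psi_i.$$
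As $u(q_{i+1})>1/6$, it follows that $\psi_{i+1}\le(\psi_i+12\sqrt\eta)/(1-\eta)$. After at most $2d$ steps,
$$\psi_j\le\frac{\Delta+24d\sqrt\eta}{(1-\eta)^{2d}}\le(\Delta+1)(1+4d\eta)\le\Delta+2.$$
Thus $\mu_{q_j}(Z)\ge(1-q_j)^{\Delta+2}\ge(1-q_j)^\Delta/4$. ∎

### 4.4 Proof of Lemma 4

Order the terms of $F$ arbitrarily. For each term $t$, let $D_t$ be the down-set of those $y\subseteq[n]\setminus t$ for which $t\cup y$ satisfies no earlier term of $F$. Put
$$Z_t=\{y\in D_t: f(t\cup y)=0\},\qquad z_t=2^{-|t|}\mu_{1/2}(Z_t).$$
We must bound $\sum_tz_t$. The terms with $z_t<2^{-d}$ contribute at most $s2^{-d}\le\alpha$.

Take any other term. Write $w=|t|$ and $z_t=2^{-w-\Delta}$, so that $w+\Delta\le d$, and let $j=j(w,\Delta)$. If $\mathrm{leak}_i(Z_t)\le\eta$ for all $i<j$, then Lemmas 3(2) and 2(2) give $\mu_{q_j}(Z_t)\ge1/(4M)$. This is impossible because $t$ is clean.

So there is a first index $i<j$ with $\mathrm{leak}_i(Z_t)>\eta$. Lemma 3(2) applies up to that index and gives $\mu_{q_i}(Z_t)\ge(1-q_i)^\Delta/4$.

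Draw $x\sim\mu_{q_i}$ and a $\theta$-thinning $y$ of $x$. Let $E_t$ be the event that
$$t\subseteq y,\qquad x\setminus t\in Z_t,\qquad y\setminus t\notin Z_t.$$
Coordinates inside and outside $t$ are independent, so Lemma 2(3) yields
$$\Pr[E_t]\ \ge\ (\theta q_i)^w\cdot\frac{(1-q_i)^\Delta}4\cdot\eta\ \ge\ \frac{\eta\,z_t}{16M}.$$

On $E_t$ we have $f(x)=0$. Since $D_t$ is a down-set, $y\setminus t$ lies in $D_t\setminus Z_t$, and so $f(y)=1$. Furthermore, $t$ is the first term of $F$ that $x$ satisfies. Hence the events $E_t$ belonging to the same level $i$ are disjoint.

Summing over terms and levels gives $\sum_t\Pr[E_t]\le\mathrm{viol}(f)$. The terms with $z_t\ge2^{-d}$ therefore contribute at most $(16M/\eta)\,\mathrm{viol}(f)$. ∎

### 4.5 Proof of Lemma 1

As in [DLM+07, CGM11], we hash the variables into blocks. As in [Bsh20], we reach the variable hidden in a block by self-correction. We do not run a junta test, which would already cost $\Omega(s)$ queries.

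Choose an integer $\Lambda=O(d+\log Q)$ with $Qs\Lambda\,2^{d+1-\Lambda}\le0.01$, and set $\ell=50(s\Lambda)^2$. Place each variable independently in a uniformly random one of the blocks $I_1,\dots,I_\ell$. For $B\subseteq[\ell]$, write $x^B=x\cap\bigcup_{i\in B}I_i$. Let $\delta=(CdQ)^{-2}$ for a large constant $C$.

*Hidden variables.* A *dictator* is a function $z\mapsto z_v$. We use the standard test for dictators [BGS98, PRS02]. On a function $h$, draw uniform $y,z,r$ and check that
$$h(y)\oplus h(z)=h(y\oplus z),\qquad h(y)h(z)=h(r)\oplus h(r\oplus(y\wedge z)),\qquad h(r)\ne h(r\oplus\mathbf 1).$$
Dictators always pass. If $h$ is not within $0.01$ of a dictator, one of three cases applies.

- If $h$ is $0.01$-far from every parity, the first check fails with probability at least $0.01$ [BCH+96].
- If $h$ is within $0.01$ of a parity $\chi$ of two or more variables, then $\chi(y)\chi(z)\oplus\chi(y\wedge z)$ is a nonzero bilinear form. The second check fails with probability at least $1/4-0.04$.
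- If $h$ is within $0.01$ of the zero function, the third check fails with probability at least $0.98$.

So $O(\log(1/\delta))$ repetitions reject such an $h$ except with probability $\delta$.

If $h$ is within $0.01$ of the dictator $z_v$, then $v$ is unique. We can then *evaluate* $y_v$ for any given $y$, with error probability at most $\delta$. To do so, take the majority of $h(r)\oplus h(r\oplus y)$ over $O(\log(1/\delta))$ uniform strings $r$.

*Extraction.* On input $x$, return $\bot$ if $f(x)=0$. Otherwise start with $B=\emptyset$ and $k=\ell$, and maintain the invariant $f(x^{B\cup[k]})=1$. While $f(x^B)=0$, do the following.

1. If $|B|=d$, return $\bot$.
2. Use binary search to find $i\in[k]$ with $f(x^{B\cup[i-1]})=0$ and $f(x^{B\cup[i]})=1$.
3. Add $i$ to $B$ and set $k=i-1$.

When the loop ends, define $h_i(z)=f(x^{B\setminus\{i\}}\cup z)$ for $i\in B$ and $z\subseteq I_i$. Return $\bot$ if $B$ is empty, if some $h_i$ fails the dictator test, or if some hidden variable evaluates to 0 on $x$. Otherwise the pair $(x,B)$ represents the term consisting of the $|B|$ hidden variables.

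*The other operations.* To compare two terms, first compare their sets of blocks. Then, within each block, compare the evaluations of the two hidden variables on $\lceil\log(1/\delta)\rceil$ uniform strings.

To sample from $\mu_q^t$, draw every block from $\mu_q$, and redraw each block of $B$ until its hidden variable evaluates to 1. Abort if a block needs more than $\lceil8\ln(1/\delta)\rceil$ attempts.

Every operation costs $O(d\log\ell+d\log^2(1/\delta))$ queries. This defines $A'$.

*Item 1.* Fix $f$ and the partition. Let $\tau$ be the extraction procedure with two changes: it also returns $\bot$ when some $h_i$ is not within $0.01$ of a dictator, and its evaluations are exact. Then $\tau$ is a term extractor.

The runs of $A'$ and of $A$ on $(f,\tau)$ can be coupled to agree until a test, evaluation or comparison errs, or sampling aborts. There are $O(Qd\log(1/\delta))$ such events, each of probability at most $\delta$. For large $C$ their total probability is at most $0.01$.

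*Item 2.* Let $f\in\mathsf{MDNF}_s$. Call a term *long* if it has more than $\Lambda$ variables, and let $g$ be $f$ with its long terms removed. Designate all variables of the other terms, and $\Lambda$ variables of each long term. With probability at least $0.99$, the at most $s\Lambda$ designated variables lie in distinct blocks. Fix such a partition.

Order the minterms of $g$ by $\sum 2^i$, where $i$ ranges over the blocks they meet. When extraction is run on $g$, monotonicity makes each binary search find the least possible $i$. The loop therefore lists, in decreasing order, the elements of the set $B$ that minimizes $\sum_{i\in B}2^i$ subject to $g(x^B)=1$.

This $B$ is the set of blocks of the first minterm $t\subseteq x$. The relevant variables of $g$ in $x^B$ are exactly those of $t$. By minimality of $t$, each $h_i$ is exactly the dictator of the variable in $t\cap I_i$. So the extractor that item 1 associates with $g$ is canonical, and $A'$ accepts $g$ with probability at least $p-0.01$.

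Finally, consider the run of $A'$ on $g$. All evaluations are exact. Conditioned on the past, each drawn point has at most $d$ forced coordinates, and the others are independent with bias at most $1/2$. The probability that some drawn point contains at least $\Lambda-1$ of the $\Lambda$ variables designated for some long term is thus at most $Qs\Lambda2^{d+1-\Lambda}\le0.01$.

Every query is contained in the union of a drawn point and a single block. Outside the event just bounded, no query satisfies a long term, and the runs on $f$ and $g$ coincide. The three errors add up to at most $0.03$. ∎

## 5 Lower bounds

We work on $N=\Theta(\log s)$ variables and construct a dense set $R\subseteq\mathbb F_2^N$. Every point of $R$ will lie in a large subcube whose points in $R$ are far apart. The remaining points of that subcube will lie in a region where the function is always 1. A single term can then set the values at many distant points of $R$, and a tester will not know which points share a term.

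The construction combines Gallager's sparse parity-check codes [Gal62] with a covering by the boundaries of random Hamming balls. Ellis [Ell11] used such coverings to build large irredundant families of subcubes.

Fix $\kappa\in(0,1/2)$ and $\xi\in(0,\kappa^3/3)$. Let $N$ be large, and put $m=\lceil\xi^2N\rceil$ and $k=\lceil\kappa m\rceil+1$. For a matrix $H\in\mathbb F_2^{m\times N}$ and $\Sigma\subseteq[m]$, let $U(\Sigma)\subseteq[N]$ index the columns whose support lies in $\Sigma$.

**Lemma 6.** *There is $\rho=\rho(\xi)>0$ such that, for all large $N$, some matrix $H$ has the following properties:*

1. *$|U(\Sigma)|\ge(\kappa^3-\xi)N$ whenever $|\Sigma|\ge k-1$;*
2. *every nonzero $e$ with $He=0$ has weight greater than $\rho N$.*

*Proof.* Let each column independently be the sum of three independent uniform unit vectors. If $|\Sigma|\ge k-1$, each column belongs to $U(\Sigma)$ with probability at least $\kappa^3$. By Hoeffding's inequality, item 1 fails with probability at most $2^m\exp(-2\xi^2N)=o(1)$.

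If $j$ given columns sum to zero, their $3j$ unit vectors can be split into equal pairs. This has probability at most $(3j/m)^{3j/2}$. The expected number of kernel vectors of weight $j$ is therefore at most
$$\binom Nj\Big(\frac{3j}m\Big)^{3j/2}\le\Big(15\,\xi^{-3}\sqrt{j/N}\Big)^j.$$
Take $\rho=(\xi^3/30)^2$. For $j\le\rho N$ the bound is at most $2^{-j}$, and for each fixed $j$ it tends to zero. So its sum over $1\le j\le\rho N$ is $o(1)$. ∎

Fix such an $H$. For a set $\Gamma\subseteq\mathbb F_2^m$ of *centers*, let $d_\Gamma(x)$ be the Hamming distance from $Hx$ to $\Gamma$. Define
$$R=\{x:d_\Gamma(x)=k\},\qquad \mathrm{Int}=\{x:d_\Gamma(x)<k\}.$$

**Lemma 7.** *There is $\beta=\beta(\kappa)>0$, tending to 1 as $\kappa\to0$, such that for all large $N$ some $\Gamma$ gives $|R|\ge\beta2^N$.*

*Proof.* Put $K=2\kappa/(1-2\kappa)$. Comparison with a geometric series gives $\sum_{i<k}\binom mi\le K\binom mk$ for large $N$. Make each vector a center independently with probability $\lambda/\binom mk$, where $0<\lambda<1/K$.

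Fix $x$. There is a center at distance exactly $k$ from $Hx$ with probability at least $1-e^{-\lambda}$. Independently, there is no closer center with probability at least $1-\lambda K$. So we may take $\beta=\max_\lambda(1-e^{-\lambda})(1-\lambda K)>0$. The choice $\lambda=K^{-1/2}$ shows that $\beta\to1$ as $\kappa\to0$. ∎

Fix such a $\Gamma$. Let $\mathcal D_{\mathrm{no}}$ be the distribution of a function that equals 1 on $\mathrm{Int}$, takes independent uniform values on $R$, and equals 0 elsewhere.

**Proposition 1.** *There is a distribution $\mathcal D_{\mathrm{yes}}$ on DNFs with at most $2^{(1-\kappa^3+3\xi)N}$ terms such that every adaptive $Q$-query algorithm distinguishes it from $\mathcal D_{\mathrm{no}}$ with advantage at most $Q^2(1-\rho)^{\lfloor\xi N\rfloor}$.*

*Proof.* Form a set $V\subseteq[N]$ from $\lfloor\xi N\rfloor$ independent uniform draws. For each $\sigma\in\mathbb F_2^m$ at distance exactly $k$ from $\Gamma$, fix a nearest center $z_\sigma$ and let $\Sigma_\sigma=\mathrm{supp}(\sigma+z_\sigma)$. For $x\in R$, let $C(x)$ be the subcube through $x$ whose free coordinates are $U(\Sigma_{Hx})\setminus V$.

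Let $\sigma=Hx$ and $y\in C(x)$. Then $Hy+z_\sigma$ is supported in $\Sigma_\sigma$. If its support is a proper subset, then $y\in\mathrm{Int}$. Otherwise $Hy=\sigma$, so $y\in R$ and $C(y)=C(x)$.

It follows that the sets $C(x)\cap R$ partition $R$ into *classes*, and that each $C(x)$ lies in the union of its class and $\mathrm{Int}$. By Lemma 6(1), there are at most $2^m2^{(1-\kappa^3+2\xi)N}$ subcubes $C(x)$.

Next take $x\in\mathrm{Int}$. Choose a center $z$ at distance less than $k$ from $Hx$, and a set $\Sigma\supseteq\mathrm{supp}(Hx+z)$ of size $k-1$. The subcube through $x$ with free coordinates $U(\Sigma)$ lies in $\mathrm{Int}$. Hence $\mathrm{Int}$ is a union of at most $2^m2^{(1-\kappa^3+\xi)N}$ subcubes.

To sample from $\mathcal D_{\mathrm{yes}}$, choose $V$ and give each class an independent uniform label. Take the disjunction of the subcubes covering $\mathrm{Int}$ and the subcubes $C(x)$ whose class is labelled 1. For large $N$ this DNF has at most the stated number of terms. It equals 1 on $\mathrm{Int}$, the class label on $R$, and 0 elsewhere.

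If distinct $x,y\in R$ share a class, then $H(x+y)=0$ and $V$ misses the support of $x+y$. By Lemma 6(2), any fixed pair shares a class with probability at most $(1-\rho)^{\lfloor\xi N\rfloor}$.

We may assume the algorithm is deterministic. Given $V$, consider a transcript in which no two distinct queries share a class. It has the same probability under both distributions. Under $\mathcal D_{\mathrm{no}}$ the queries are independent of $V$, so the remaining transcripts have total probability at most $Q^2(1-\rho)^{\lfloor\xi N\rfloor}$. This bounds the advantage. ∎

*Proof (of Theorem 2).* Suppose that
$$(1+\gamma)(1-\kappa^3+3\xi)<1\qquad\text{and}\qquad\epsilon<\beta(\kappa)/2.\tag{2}$$
Given $\gamma<1/7$, we can arrange (2) by taking $\kappa$ close to $1/2$, and then $\xi$ and $\epsilon$ small. Given $\epsilon<1/2$, we take $\kappa$ small, and then $\xi$ and $\gamma$ small.

Let $N=\lfloor(\log s)/(1-\kappa^3+3\xi)\rfloor$, which is at most $n$. Then $\mathcal D_{\mathrm{yes}}$ is supported on $s$-term DNFs, and $s^{1+\gamma}\le2^N/N^4$ for large $s$. On $N$ variables, every DNF or circuit in the second item of the theorem is thus computed by a circuit of size at most $2^N/N^2$. There are $2^{O(2^N/N)}$ such circuits.

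Since $|R|\ge\beta2^N$ and $\epsilon<\beta/2$, Hoeffding's inequality shows that $f\sim\mathcal D_{\mathrm{no}}$ is within $\epsilon$ of a fixed function with probability $\exp(-\Omega(2^N))$. So with probability $1-o(1)$ it is $\epsilon$-far from all these circuits.

Adding $n-N$ dummy variables preserves this. Indeed, given any approximator on $n$ variables, some fixing of the dummy variables yields one on $N$ variables whose size and error are no larger.

A successful algorithm must therefore distinguish $\mathcal D_{\mathrm{yes}}$ from $\mathcal D_{\mathrm{no}}$ with advantage $1/3-o(1)$. Proposition 1 gives $Q=2^{\Omega(N)}=s^{\Omega(1)}$. ∎

## References

[AG76] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 1976.

[BBM12] E. Blais, J. Brody and K. Matulef. Property testing lower bounds via communication complexity. *Comput. Complexity*, 2012.

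[BCH+96] M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi and M. Sudan. Linearity testing in characteristic two. *IEEE Trans. Inform. Theory*, 1996.

[BGS98] M. Bellare, O. Goldreich and M. Sudan. Free bits, PCPs, and nonapproximability: towards tight results. *SIAM J. Comput.*, 1998.

[BH26] N. H. Bshouty and G. Haddad. Classes testable with $O(1/\epsilon)$ queries for $\epsilon$ below an $n$-independent threshold. arXiv:2604.05615, 2026.

[BLT22] G. Blanc, J. Lange and L.-Y. Tan. Reconstructing decision trees. *ICALP*, 2022.

[Bsh20] N. H. Bshouty. Almost optimal testers for concise representations. *RANDOM*, 2020. arXiv:1904.09958.

[CGM11] S. Chakraborty, D. García-Soriano and A. Matsliah. Efficient sample extractors for juntas with applications. *ICALP*, 2011.

[CPPS26] X. Chen, W. Pires, T. Pitassi and R. A. Servedio. DNF formulas are efficiently testable with relative error. arXiv:2601.16076, 2026.

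[DLM+07] I. Diakonikolas, H. K. Lee, K. Matulef, K. Onak, R. Rubinfeld, R. A. Servedio and A. Wan. Testing for concise representations. *FOCS*, 2007.

[DLM22] H. Dell, J. Lapinskas and K. Meeks. Nearly optimal independence oracle algorithms for edge estimation in hypergraphs. arXiv:2211.03874, 2022.

[Ell11] D. Ellis. Irredundant families of subcubes. *Math. Proc. Cambridge Philos. Soc.*, 2011.

[Gal62] R. G. Gallager. Low-density parity-check codes. *IRE Trans. Inform. Theory*, 1962.

[Gri99] G. Grimmett. *Percolation*, second edition. Springer, 1999.

[KLM89] R. M. Karp, M. Luby and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms*, 1989.

[PRS02] M. Parnas, D. Ron and A. Samorodnitsky. Testing basic Boolean formulae. *SIAM J. Discrete Math.*, 2002.

[Sağ18] M. Sağlam. Near log-convexity of measured heat in (discrete) time and consequences. *FOCS*, 2018.

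## Appendix

### A The constant $c$

Let $y(x)=u(2^{-1-x})$, a convex decreasing function. We need $y(x)<0.22(1+1/x)$ for all $x>0$. Direct evaluation gives
$$y(0)=1,\quad y(0.6)<0.578,\quad y(0.8)<0.489,\quad y(1.6)<0.261,\quad y(2)<0.193.$$
The function $0.22(1+1/x)$ is convex, so it lies above its tangents. Its tangents at $0.55$, $0.7$ and $0.9$ exceed $y$ at both endpoints of $[0,0.6]$, $[0.6,0.8]$ and $[0.8,1.6]$, respectively. By convexity of $y$, they exceed it throughout those intervals.

On $[1.6,2]$ we have $y<0.261<0.33\le0.22(1+1/x)$. Beyond 2 we have $y<0.22$. Hence $c<0.22$. Evaluating at $x=0.7$ gives $c>0.218$. ∎

### B Proof of Lemma 5

Assume $q'<q$, and put $\vartheta=q'/q$ and $\omega=u(q')/u(q)$. Write $\mathrm{kl}(r\|q)$ for the relative entropy between bits with means $r$ and $q$. For one coordinate, we must show that
$$\varphi(r)=\omega\,\mathrm{kl}(r\|q)-\mathrm{kl}(\vartheta r\|\vartheta q)$$
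is nonnegative on $[0,1]$. We have $\varphi(0)=\varphi(q)=\varphi'(q)=0$, and
$$(\ln2)\,\varphi''(r)=\frac1{r(1-r)}\Big(\omega-\frac{\vartheta(1-r)}{1-\vartheta r}\Big).$$

The bracket is strictly increasing in $r$. If it had constant sign on $(0,q)$, then $\varphi(q)=\varphi'(q)=0$ would force $\varphi(0)\ne0$. So it vanishes at some $r_0\in(0,q)$. On $[r_0,1]$, the function $\varphi$ is convex with minimum $\varphi(q)=0$. On $[0,r_0]$, it is concave and nonnegative at both ends. Thus $\varphi\ge0$.

In general, let $X\sim\nu$, let $Y$ be its thinning, and set $r_i=\Pr[X_i=1\mid X_{<i}]$. Then $\Pr[Y_i=1\mid Y_{<i}]=\mathbb E[\vartheta r_i\mid Y_{<i}]$. The chain rule, convexity and the one-coordinate case give
$$\mathrm{KL}(\nu'\|\mu_{q'})\le\sum_i\mathbb E\,\mathrm{kl}(\vartheta r_i\|q')\le\omega\sum_i\mathbb E\,\mathrm{kl}(r_i\|q)=\omega\,\mathrm{KL}(\nu\|\mu_q).\qquad∎$$
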